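\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{On the ground word problem of term equation systems\\ and deterministic automata with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\ts}{T_\Sigma}
\newcommand{\tg}{T_\Gamma}
\newcommand{\conv}[1]{\leftrightarrow^*_{#1}}
\newcommand{\PRO}[1]{\textit{PRO#1}}
\newcommand{\op}[1]{\mathit{#1}}

\begin{document}
\maketitle

\begin{abstract}
We give a semi-decision procedure for the ground word problem of arbitrary term equation systems. It halts whenever the congruence class of one of the two input terms is recognized by a deterministic bottom-up tree automaton with a tree-shaped memory, of which only the root is inspected. Over monadic alphabets these automata recognize exactly the deterministic context-free languages. The procedure halts whenever V\'agv\"olgyi's procedures halt and whenever there is a finite countermodel. It also halts on an instance all of whose countermodels have undecidable first-order theories. Determinism cannot be dropped: we construct a monadic system with an undecidable ground word problem in which every class is a union of two deterministic context-free languages.
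\end{abstract}

Keywords: term equation systems; ground word problem; tree automata with memory; deterministic context-free languages

\section{Introduction}

A term equation system (TES) $E$ is a finite set of equations between terms. Its ground word problem asks whether $p\conv E q$ holds for given ground terms $p$ and $q$. The problem is undecidable in general, but its positive instances can be enumerated. We therefore compare semi-decision procedures by the negative instances on which they halt. We write $[p]_E$ for the congruence class of $p$, and call a tree language \emph{$E$-closed} if it is a union of such classes.

V\'agv\"olgyi \cite{vag} gave the procedure \PRO3 for variable preserving TESs and the procedure \PRO4 for arbitrary TESs. His main theorems, Theorems 5.11 and 6.17, state that they answer `yes' on positive instances, and either answer `no' or run forever on negative ones. They answer `no' only if $[p]_E$ or $[q]_E$ is a regular tree language. Likewise, equality saturation with the equations of a variable preserving TES, used in both directions, terminates from $p$ only if $[p]_E$ is regular; see Suciu, Wang, and Zhang \cite{swz}. The search for a finite countermodel, which goes back to McKinsey \cite{mck}, does better. It succeeds exactly when some regular $E$-closed language contains $p$ but not $q$. Among the classes of tree languages known to us, the regular languages are the largest for which a condition of this kind has been shown to guarantee halting on arbitrary TESs.

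We replace finite automata by \emph{deterministic memory automata} (DMAs). A DMA works bottom-up and stores a term at each node of its input. It inspects only the root symbols of the terms stored at the children, and may copy, permute, or discard their arguments. We prove the following.

\begin{itemize}
\item[(a)] It is decidable whether the language of a given DMA is $E$-closed for a given TES $E$. The equations may repeat, permute, and erase variables (Theorem \ref{closure}).

\item[(b)] Our procedure \PRO5 answers `yes' exactly when $p\conv E q$. It answers `no' exactly when some $E$-closed DMA language contains $p$ but not $q$. In particular, it halts if $[p]_E$ or $[q]_E$ is a DMA language, if there is a finite countermodel, or if \PRO3 or \PRO4 halts (Theorem \ref{main} and Corollary \ref{halts}).

\item[(c)] There is a monadic variable preserving TES with an undecidable ground word problem, each class of which is a union of two DMA languages. So no procedure has the halting guarantee in (b) for unions of two DMA languages (Theorem \ref{limit}).

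\item[(d)] \PRO5 answers `no' on an instance $(E,p,q)$ such that no countermodel has a decidable first-order theory and the ground word problem of $E$ is undecidable (Theorem \ref{strict}).
\end{itemize}

Item (d) compares \PRO5 with methods that find infinite countermodels. Neither tree-automatic models \cite{pel}, nor models of finite width \cite{flor}, nor finite convergent systems for $E$ obtained by completion or saturation \cite{bdp,jrs} can refute that instance. We do not claim that \PRO5 halts whenever those methods do; they can be run beside it. We make no claim of efficiency.

DMAs are a variant of the tree automata with memory of Comon and Cortier \cite{cc,cjp}, without equality tests. Over monadic alphabets they are essentially the deterministic first-order grammars of \cite{jan}. In that case (a) is essentially known, and (b) follows easily from it: the syntactic congruence of a deterministic context-free language is decidable by S\'enizergues' equivalence theorem \cite{sen}; see \cite{sen2,kk}. For symbols of higher rank there is a new difficulty. Infinitely many terms can be substituted for a variable or placed beside the hole of a context, and the automaton can later read what it stored for them. We show that a computable finite set of such terms suffices. The proof combines the ascending chain method of Karr \cite{karr}, used for Herbrand equalities in \cite{mrs}, with the exposed subterms, prefixes, and exposed equations of Jan\v car \cite{jan}.

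As for (c), it has been known since Shepherdson \cite{she} that a word problem can be undecidable although each class is decidable. Semigroups with context-free classes were studied by Shoji \cite{sho}. Our construction uses the familiar description of computations by two pushdown conditions \cite{har}. The proof of (d) is an inseparability argument in the manner of Rosser.

Section \ref{prel} collects the notation and the results that we quote. In Section \ref{reach} we define DMAs and generate their reachable memories. In Section \ref{clos} we prove (a). Section \ref{proc} contains \PRO5 and its correctness proof. We prove (c) in Section \ref{two} and (d) in Section \ref{comp}, and close with two questions in Section \ref{concl}.

\section{Preliminaries}\label{prel}

Our terminology on rewriting is that of \cite{bn}.

\medskip\noindent
{\bf Terms.} Ranked alphabets are finite and contain a constant. We write $\Sigma_m$ for the symbols of rank $m$, $\ts$ for the ground terms, and $\ts(X_n)$ for the terms with variables among $x_1,\ldots,x_n$. Constants and variables have height $0$. The depth of a position is its distance from the root, and $\op{root}(t)$ is the symbol at the root of $t$. The term $t[\bar a]$ results from substituting the tuple $\bar a$ for the variables of $t$. If the variables are divided into blocks, we write $t[\bar a_1,\ldots,\bar a_m]$. A context $u$ is a ground term with one hole, and $u[t]$ results from putting $t$ in the hole.

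\medskip\noindent
{\bf Term equation systems.} A TES is variable preserving if the two sides of each equation have the same variables. A GTES is a TES without variables. We consider $\conv E$ on $\ts$, where it is the least congruence containing the ground instances of $E$. Thus $L\subseteq\ts$ is $E$-closed if and only if
\[
u[l[\bar t\,]]\in L\iff u[r[\bar t\,]]\in L
\]
for all $l\approx r$ in $E$, all tuples $\bar t$ of ground terms, and all contexts $u$. A \emph{countermodel} for $(E,p,q)$ is a $\Sigma$-algebra that satisfies $E$ and gives different values to $p$ and $q$.

\begin{proposition}[\cite{bra,koz}]\label{gtes}
Given a GTES $G$ and ground terms $p,q$, one can decide whether $p\conv G q$. Every class of a GTES is regular.
\end{proposition}

\begin{proposition}[{\cite[Lemmas 5.8 and 6.14]{vag}}]\label{old}
If \PRO3 or \PRO4 answers `no' on $(E,p,q)$, then $p\notin[q]_E$, and $[p]_E$ or $[q]_E$ is a class of a GTES.
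\end{proposition}

The next fact is standard; compare \cite{lis}.

\begin{proposition}\label{finite}
There is a finite countermodel for $(E,p,q)$ if and only if some regular $E$-closed language contains $p$ but not $q$.
\end{proposition}
\begin{proof}
In a finite countermodel, the terms with the same value as $p$ form such a language. Conversely, the minimal deterministic automaton of such a language is a finite countermodel.
\end{proof}

\noindent
{\bf Words and pushdown automata.} A ranked alphabet is \emph{monadic} if it consists of one constant $\$$ and unary symbols. We then identify the term $a_n(\cdots a_1(\$)\cdots)$ with the word $a_1\cdots a_n$. Thus words are read from the leaf to the root, which reverses the convention of \cite{vag}. The mirror image of a word $w$ is $w^R$.

DPDA stands for deterministic pushdown automaton, and DCFL for deterministic context-free language. The DCFLs are closed under complement, under union and intersection with regular languages, and under inverse images by deterministic generalized sequential machines (gsms) \cite{hrr}. A rational relation is a relation accepted by a finite transducer. Its domain and range are regular.

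\begin{proposition}[\cite{sen}]\label{dpda}
It is decidable whether two DPDAs accept the same language.
\end{proposition}

\noindent
{\bf Machines.} A tag system consists of an alphabet $D$, a set $K\subseteq D^k$ of \emph{blocks} of a fixed length $k\ge1$, and a map $\mu:K\to D^*$. A step replaces $bz$, where $b\in K$, by $z\mu(b)$. A word is \emph{halted} if it has no prefix in $K$. Post's tag systems are a special case.

A configuration of a deterministic two-counter machine is a triple $(s,a,b)$ of a state and two nonnegative integers. The states $\op{yes}$ and $\op{no}$ are halting. From any other state the machine moves to a new state and changes each counter by at most one. The move depends only on the state and on which counters are zero.

\begin{proposition}[\cite{min,min2}]\label{machines}
{\rm(a)} There is a tag system for which it is undecidable whether a given word leads to a halted word.

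{\rm(b)} There are a two-counter machine and a computable sequence $c_0,c_1,\ldots$ of configurations with the following property. Let $I_{\op{yes}}$ and $I_{\op{no}}$ be the sets of those $n$ for which the run from $c_n$ reaches $\op{yes}$ and $\op{no}$, respectively. Then no decidable set contains $I_{\op{yes}}$ and is disjoint from $I_{\op{no}}$.
\end{proposition}

Part (b) is Minsky's simulation of Turing machines, applied to a pair of recursively inseparable sets.

\section{Reachability in deterministic memory automata}\label{reach}

\begin{definition}
A \emph{deterministic memory automaton} (DMA) $M$ over $\Sigma$ consists of a ranked alphabet $\Gamma$, a set $F\subseteq\Gamma$, and exactly one rule
\begin{equation}\label{rule}
f(A_1(\bar x_1),\ldots,A_m(\bar x_m))\rightarrow r
\end{equation}
for each $f\in\Sigma_m$, $m\ge0$, and each choice of $A_1,\ldots,A_m\in\Gamma$. Here $\bar x_1,\ldots,\bar x_m$ are disjoint blocks of distinct variables, and $r$ is any term over $\Gamma$ in these variables.

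The rules make $\tg$ a $\Sigma$-algebra, with
\[
f^M(A_1(\bar a_1),\ldots,A_m(\bar a_m))=r[\bar a_1,\ldots,\bar a_m].
\]
We write $t^M$ for the value of a ground term $t$, and also for the map induced by a term with variables or by a context. The language of $M$ is
\[
L(M)=\{\,t\in\ts\mid \op{root}(t^M)\in F\,\}.
\]
The set of \emph{reachable memories} is $V=\{\,t^M\mid t\in\ts\,\}$.
\end{definition}

If $\Gamma$ consists of constants, then $M$ is a deterministic finite tree automaton. So every regular tree language is a DMA language. Replacing $F$ by $\Gamma-F$ complements the language.

\begin{example}\label{dyck}
Let $\Sigma$ have the constant $\$$ and the unary symbols $f,g$, and let $E=\{\,g(f(x_1))\approx x_1\,\}$. Let $\Gamma$ have the constant $O$ and the unary symbols $A,B$, and let $F=\{O\}$. Put $\$^M=O$, $f^M(v)=A(v)$, and $g^M(A(v))=v$. If $\op{root}(v)\neq A$, put $g^M(v)=B(v)$. Up to a renaming of symbols, $t^M$ is the normal form of $t$ under the convergent rule $g(f(x_1))\to x_1$. Hence $L(M)=[\$]_E$.
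\end{example}

The next lemma is the usual correspondence between DPDAs and first-order grammars \cite{jan}. We recall the two constructions.

\begin{lemma}\label{monadic}
Over a monadic alphabet, the DMA languages are exactly the DCFLs. From a DMA one can construct an equivalent DPDA.
\end{lemma}
\begin{proof}
Given $M$, let $S$ be the set of subterms of the right-hand sides of its rules. The DPDA represents a memory $t\sigma_1\cdots\sigma_n$ by the state $t\in S$ and a stack of substitutions $\sigma_1,\ldots,\sigma_n$ with values in $S$, with $\sigma_1$ on top. It starts in the state $\$^M$. In a state $A(t_1,\ldots,t_k)$ it reads a letter $a$, pushes the substitution $x_j\mapsto t_j$, and enters the right-hand side of the rule for $a(A(x_1,\ldots,x_k))$. In a state $x_j$ it makes an $\varepsilon$-move that pops $\sigma_1$ and enters $\sigma_1(x_j)$. The final states are the terms with root in $F$.

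Conversely, take a DPDA with states $s_1,\ldots,s_k$. We may assume that each $\varepsilon$-move pops one symbol and pushes none \cite{abb}. By adding a bottom marker, a dead state, and a flag, we may also assume that it never blocks, never empties its stack, and accepts according to its state after all possible $\varepsilon$-moves. Let $\Gamma$ contain a dummy constant, and a symbol $[s,Z]$ of rank $k$ for each state $s$ and stack symbol $Z$ that admit no $\varepsilon$-move. Define $\langle s_i,\varepsilon\rangle=x_i$ and
\[
\langle s,Z\gamma\rangle=
\begin{cases}
\langle s',\gamma\rangle&\text{if $(s,Z)$ has an $\varepsilon$-move to $s'$,}\\
[s,Z](\langle s_1,\gamma\rangle,\ldots,\langle s_k,\gamma\rangle)&\text{otherwise.}
\end{cases}
\]
A move from $(s,Z)$ to $(s',\gamma)$ on the letter $a$ gives the rule $a([s,Z](x_1,\ldots,x_k))\to\langle s',\gamma\rangle$. The value of $\$$ is the term of the initial configuration, with the dummy constant in place of the variables. The rules for the dummy constant are arbitrary. Let $F$ consist of the symbols $[s,Z]$ with $s$ final. Induction on the input shows that the memory encodes the current configuration.
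\end{proof}

Fix a DMA $M$. A rule whose right-hand side is a variable brings to the root a symbol that it has not inspected. We shall generate $V$ without such steps.

Let $R\subseteq\Gamma$, and let $\op{Acc}$ be a set of pairs $(A,i)$, where $i$ is an argument position of $A\in\Gamma$. The rule (\ref{rule}) is \emph{live} if $A_1,\ldots,A_m\in R$. An occurrence of a subterm is \emph{exposed} if every step on the path leading to it goes from a symbol $A$ to its $i$th argument with $(A,i)\in\op{Acc}$. In particular, a term is an exposed subterm of itself. We take for $R$ and $\op{Acc}$ the least sets such that, for every live rule (\ref{rule}) and every exposed subterm $t$ of $r$,
\begin{itemize}
\item if $t$ is not a variable, then $\op{root}(t)\in R$;
\item if $t$ is the $i$th variable of $\bar x_j$, then $(A_j,i)\in\op{Acc}$.
\end{itemize}
These conditions are monotone, so we can compute the two sets by iteration from the empty sets.

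A \emph{production} is a live rule (\ref{rule}) together with an exposed \emph{non-variable} subterm $t$ of $r$. It maps the arguments $A_1(\bar a_1),\ldots,A_m(\bar a_m)$ to $t[\bar a_1,\ldots,\bar a_m]$. Let $W_0=\emptyset$, and let $W_{n+1}$ be the set of results of productions with arguments in $W_n$. The sets $W_n$ are finite and computable, and $W_n\subseteq W_{n+1}$.

\begin{lemma}\label{generate}
$V=\bigcup_{n\ge0}W_n$.
\end{lemma}
\begin{proof}
We first show, by induction along the iteration, that
\begin{itemize}
\item[(i)] every $A\in R$ is the root of an element of $V$;
\item[(ii)] for every $(A,i)\in\op{Acc}$ there is a context $u$ over $\Sigma$ with $u^M(A(\bar a))=a_i$ for all tuples $\bar a$ over $\tg$.
\end{itemize}
Assume this for the current sets. Take a live rule (\ref{rule}) and an exposed subterm $t$ of $r$. By composing the contexts given by (ii) along the path to $t$, we get a context $u$ with
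\begin{equation}\label{expose}
u^M\bigl(f^M(A_1(\bar a_1),\ldots,A_m(\bar a_m))\bigr)=t[\bar a_1,\ldots,\bar a_m]
\quad\text{for all }\bar a_1,\ldots,\bar a_m.
\end{equation}
If $t$ is not a variable, choose all arguments in $V$, which is possible by (i). This gives (i) for $\op{root}(t)$. If $t$ is the $i$th variable of $\bar x_j$, choose all arguments but the $j$th in $V$. This gives (ii) for $(A_j,i)$.

By (\ref{expose}), productions map elements of $V$ to elements of $V$. Hence $W=\bigcup_nW_n$ is contained in $V$.

For the converse we show by induction on $s\in\ts$ that every exposed subterm of $s^M$ is in $W$. Let $s=f(s_1,\ldots,s_m)$ and $s_j^M=A_j(\bar a_j)$. These terms are in $W$ by induction, so their roots are in $R$ and the rule (\ref{rule}) is live. Consider an exposed subterm of $s^M=r[\bar a_1,\ldots,\bar a_m]$. If it lies at a non-variable position of $r$, it is the result of a production with arguments in $W$. Otherwise it lies at or below an exposed occurrence in $r$ of some variable, say the $i$th variable of $\bar x_j$. Then $(A_j,i)\in\op{Acc}$, so it is an exposed subterm of $s_j^M$. In both cases it is in $W$.
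\end{proof}

\section{Closure under a term equation system}\label{clos}

We keep $M$ fixed. For $Y\subseteq\tg$, a \emph{$Y$-translation} is a map
\[
s\mapsto f^M(y_1,\ldots,y_{i-1},s,y_{i+1},\ldots,y_m)
\]
with $f\in\Sigma_m$, $m\geq1$, and all $y_j\in Y$. A finite, possibly empty sequence of translations \emph{distinguishes} $s$ from $t$ if, after it has been applied to both terms, exactly one of the results has its root in $F$. We write $s\sim_Yt$ if no sequence of $Y$-translations distinguishes $s$ from $t$. This is an equivalence relation on $\tg$, and $Y$-translations preserve it.

The compositions of $V$-translations are exactly the maps induced by contexts. Hence $L(M)$ is $E$-closed if and only if
\begin{equation}\label{crit}
l^M(\bar v)\sim_Vr^M(\bar v)\quad\text{for all $l\approx r$ in $E$ and all tuples $\bar v$ over $V$.}
\end{equation}
We shall replace both occurrences of $V$ by a finite set.

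A translation $\tau$ inspects only the root of its argument. So it can also be applied to a non-variable term $s\in\tg(X_k)$, and
\begin{equation}\label{commute}
\tau(s[\bar a])=\tau(s)[\bar a]\quad\text{for all }\bar a\in\tg^k.
\end{equation}

Fix $Y$. Two terms $s,t\in\tg(X_k)$ \emph{agree} on a set $Z\subseteq\tg^k$ if $s[\bar a]\sim_Yt[\bar a]$ for all $\bar a\in Z$. Let $\op{Eq}(Z)$ be the set of pairs that agree on $Z$. It is an equivalence relation. Give the variable $x_i$ the weight $i$, and every non-variable term the weight $0$. Put
\[
\op{Dep}(Z)=\{\,i\le k\mid (x_i,t)\in\op{Eq}(Z)\text{ for some $t$ of weight less than $i$}\,\}.
\]
Let $\dim\emptyset=0$, and let $\dim Z=k+1-|\op{Dep}(Z)|$ for $Z\ne\emptyset$. We never need to compute this number.

\begin{lemma}\label{dimension}
Let $Z\subseteq Z'\subseteq\tg^k$. Then $0\le\dim Z\le\dim Z'\le k+1$. If $\dim Z=\dim Z'$, then $\op{Eq}(Z)=\op{Eq}(Z')$.
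\end{lemma}
\begin{proof}
We have $\op{Eq}(Z')\subseteq\op{Eq}(Z)$ and hence $\op{Dep}(Z')\subseteq\op{Dep}(Z)$. This gives the inequalities. Assume that the dimensions are equal. If $Z$ is empty, so is $Z'$. So let $Z\neq\emptyset$. Then $\op{Dep}(Z)=\op{Dep}(Z')$.

Suppose that there are $(s,t)\in\op{Eq}(Z)$, $\bar a\in Z'$, and a sequence $w$ of $Y$-translations that distinguishes $s[\bar a]$ from $t[\bar a]$. Choose them with $w$ shortest and, subject to this, with the sum of the weights of $s$ and $t$ least.

{\em Case 1:} neither $s$ nor $t$ is a variable. They agree on a nonempty set, so their roots are both in $F$ or both outside $F$. Hence $w$ is not empty. Let $\tau$ be its first translation. By (\ref{commute}), the pair $(\tau(s),\tau(t))$ is in $\op{Eq}(Z)$, and the rest of $w$ distinguishes its instances at $\bar a$. This contradicts the choice of $w$.

{\em Case 2:} $s$ or $t$ is a variable. Since $s\ne t$, we may assume that $s=x_i$ and that $t$ has weight less than $i$. Then $i\in\op{Dep}(Z)=\op{Dep}(Z')$. So there is a term $s'$ of weight less than $i$ with $(x_i,s')\in\op{Eq}(Z')\subseteq\op{Eq}(Z)$. Now $(s',t)\in\op{Eq}(Z)$ and $s'[\bar a]\sim_Ys[\bar a]$. Hence $w$ distinguishes $s'[\bar a]$ from $t[\bar a]$. This contradicts the choice of the weights.
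\end{proof}

Fix $d\ge1$. A \emph{$d$-pattern} is a term $P$ over $\Gamma$ whose variable positions are exactly its positions of depth $d$, and in which these positions carry $x_1,\ldots,x_{k(P)}$ from left to right. There are finitely many $d$-patterns. Each ground term is $P[\bar a]$ for exactly one $P$ and $\bar a$. More generally, a term with no variable at depth less than $d$ has the form $P[\bar r]$ for some tuple $\bar r$ of terms. Put
\[
N=\sum_P\,(k(P)+1),\qquad U=W_N,
\]
where the sum runs over all $d$-patterns. The finite set $U\subseteq V$ can be computed from $M$ and $d$. It does not depend on $Y$.

A map $\varphi:\tg^n\to\tg$ is \emph{$d$-local} if for all $d$-patterns $P_1,\ldots,P_n$ there is a term $\hat\varphi$ over $\Gamma$ with
\[
\varphi(P_1[\bar a_1],\ldots,P_n[\bar a_n])=\hat\varphi[\bar a_1,\ldots,\bar a_n]\quad\text{for all }\bar a_1,\ldots,\bar a_n.
\]
Fixing one argument of a $d$-local map gives a $d$-local map.

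\begin{lemma}\label{local}
If $l\in\ts(X_n)$ has height $h\le d$, then $l^M$ is $d$-local.
\end{lemma}
\begin{proof}
Fix $P_1,\ldots,P_n$, written in disjoint blocks of variables. By induction on $l$ we find a suitable term $\hat l$ with no variable at depth less than $d-h$. For $l=x_j$ take $P_j$, and for a constant take its value. Let $l=f(l_1,\ldots,l_m)$ with $m\geq1$. The terms $\hat l_j$ have no variable at depth less than $d-h+1$, and $d-h+1\ge1$. So they are not variables, and their roots determine a rule for $f$. Applying this rule gives $\hat l$.
\end{proof}

\begin{lemma}\label{test}
Let $Y\subseteq\tg$, and let $\varphi,\psi:\tg^n\to\tg$ be $d$-local. If $\varphi(\bar v)\sim_Y\psi(\bar v)$ for all $\bar v\in U^n$, then this holds for all $\bar v\in V^n$.
\end{lemma}
\begin{proof}
For $H\subseteq\tg$ and a $d$-pattern $P$, put $H/P=\{\,\bar a\mid P[\bar a]\in H\,\}$. Call $H$ \emph{dense} in $H'$ if $H\subseteq H'$ and $\op{Eq}(H/P)=\op{Eq}(H'/P)$ for every $P$. We use the following observation.
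\begin{itemize}
\item[$(*)$] Let $H$ be dense in $H'$. Two terms that agree on $H/P_1\times\cdots\times H/P_m$ also agree on $H'/P_1\times\cdots\times H'/P_m$.
\end{itemize}
To see this, enlarge one factor at a time. After fixed tuples have been substituted for all blocks but the $i$th, the two terms form a pair in $\op{Eq}(H/P_i)=\op{Eq}(H'/P_i)$.

The integer $\sum_P\dim(W_j/P)$ is nondecreasing in $j$ and lies between $0$ and $N$. So it takes the same value at $j$ and $j+1$ for some $j\le N$. For this $j$, the set $W_j$ is dense in $W_{j+1}$ by Lemma \ref{dimension}.

Next we show that whenever $W_j$ is dense in $W_{j+1}$, the set $W_{j+1}$ is dense in $W_{j+2}$. Let $(s,t)\in\op{Eq}(W_{j+1}/P)$ and $\bar a\in W_{j+2}/P$. The term $P[\bar a]$ is the result of a production with arguments $P_1[\bar b_1],\ldots,P_m[\bar b_m]\in W_{j+1}$, where the $P_i$ are $d$-patterns. Apply this production to $P_1,\ldots,P_m$, written in disjoint blocks of variables. The immediate subterms of each $P_i$ have their variables at depth $d-1$, and they are substituted into a non-variable term. So the result has no variable at depth less than $d$, and has the form $P'[\bar r]$ for a $d$-pattern $P'$. Substituting $\bar b_1,\ldots,\bar b_m$ shows that $P'=P$ and $\bar a=\bar r[\bar b_1,\ldots,\bar b_m]$.

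If $\bar c_i\in W_j/P_i$ for all $i$, then $\bar r[\bar c_1,\ldots,\bar c_m]\in W_{j+1}/P$ by the definition of $W_{j+1}$. Thus $s[\bar r]$ and $t[\bar r]$ agree on $\prod_iW_j/P_i$. By $(*)$ they agree on $\prod_iW_{j+1}/P_i$. In particular $s[\bar a]\sim_Yt[\bar a]$, as required.

It follows that $\op{Eq}(W_j/P)$ is the same for all $j\ge N$. By Lemma \ref{generate}, $U$ is dense in $V$. Finally, for any $P_1,\ldots,P_n$ the terms $\hat\varphi$ and $\hat\psi$ agree on $\prod_iU/P_i$ by assumption. By $(*)$ they agree on $\prod_iV/P_i$.
\end{proof}

\begin{theorem}\label{closure}
Given a TES $E$ and a DMA $M$, one can decide whether $L(M)$ is $E$-closed.
\end{theorem}
\begin{proof}
Choose $d\ge1$ at least as large as the heights of all sides of equations in $E$, and compute $U$.

We claim that $\sim_U$ and $\sim_V$ coincide. Since $U\subseteq V$, the relation $\sim_V$ is contained in $\sim_U$. Conversely, let $s\sim_Ut$, $f\in\Sigma_m$, and $1\le i\le m$. Let $\varphi$ and $\psi$ be obtained from $f^M$ by fixing the $i$th argument to be $s$ and $t$, respectively. They are $d$-local by Lemma \ref{local}. Their values on $U^{m-1}$ are related by $\sim_U$, because $U$-translations preserve $\sim_U$. By Lemma \ref{test} with $Y=U$, so are their values on $V^{m-1}$. Thus all $V$-translations preserve $\sim_U$, and therefore $s\sim_Vt$.

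By the claim and Lemmas \ref{local} and \ref{test}, condition (\ref{crit}) is equivalent to
\[
l^M(\bar v)\sim_Ur^M(\bar v)\quad\text{for all $l\approx r$ in $E$ and all tuples $\bar v$ over $U$.}
\]
These are finitely many conditions of the form $s\sim_Ut$. Regard the finitely many $U$-translations as the unary symbols of a monadic alphabet. By (\ref{commute}), their action on $\tg$ is given by rules of the form (\ref{rule}). Adding the rule $\$\to s$ gives a DMA $M_s$ with the same set $F$, and $s\sim_Ut$ holds if and only if $L(M_s)=L(M_t)$. This is decidable by Lemma \ref{monadic} and Proposition \ref{dpda}.
\end{proof}

\section{Semi-decision procedure for the ground word problem of TESs}\label{proc}

Let $G_i$ be the GTES of all instances of $E$ obtained by substituting ground terms of height less than $i$ for the variables. Let $M_1,M_2,\ldots$ be an effective list of all DMAs over $\Sigma$, up to a renaming of $\Gamma$.

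\medskip\noindent
{\bf Procedure} \PRO5

\noindent{\em Input:} a TES $E$ over $\Sigma$ and terms $p,q\in\ts$.

\noindent{\em Output:} `yes' or `no', if the procedure halts.

\smallskip
for $i:=1,2,\ldots$ do

\qquad if $p\conv{G_i}q$, then output `yes' and halt;

\qquad if $p\in L(M_i)$, $q\notin L(M_i)$, and $L(M_i)$ is $E$-closed,

\qquad\qquad then output `no' and halt.

\begin{example}\label{dyck2}
Take $E$ and $M$ from Example \ref{dyck}, and let $p=\$$ and $q=f(g(\$))$. The language $L(M)=[p]_E$ does not contain $q$. So \PRO5 outputs `no' at the latest when it reaches $M$. In a finite model of $E$ the operation $f$ is injective, hence bijective with inverse $g$. Thus there is no finite countermodel. By Propositions \ref{gtes}, \ref{old}, and \ref{finite}, neither \PRO3 nor \PRO4 halts on this input.
\end{example}

\begin{theorem}\label{main}
Let $E$ be any TES and let $p,q$ be ground terms.
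\begin{itemize}
\item[\rm(a)] \PRO5 outputs `yes' if and only if $p\conv E q$.
\item[\rm(b)] \PRO5 outputs `no' if and only if some $E$-closed DMA language contains $p$ but not $q$. In this case $p\conv E q$ does not hold.
\end{itemize}
\end{theorem}
\begin{proof}
Each round terminates, by Proposition \ref{gtes} and Theorem \ref{closure}. A conversion uses finitely many instances of equations, so the first test succeeds in some round exactly when $p\conv E q$. Every DMA occurs in the list, so the second test succeeds in some round exactly when the language in (b) exists. The two conditions exclude each other, since an $E$-closed language containing $p$ contains $[p]_E$.
\end{proof}

\begin{corollary}\label{halts}
\PRO5 halts with the correct answer in each of the following cases.
\begin{itemize}
\item[\rm(a)] $[p]_E$ or $[q]_E$ is a DMA language.
\item[\rm(b)] $\Sigma$ is monadic, and $[p]_E$ or $[q]_E$ is a DCFL.
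\item[\rm(c)] There is a finite countermodel for $(E,p,q)$.
\item[\rm(d)] \PRO3 or \PRO4 halts on $(E,p,q)$.
\end{itemize}
In particular, one algorithm decides the ground word problem of all TESs whose classes are DMA languages, without being given any automaton.
\end{corollary}
\begin{proof}
We may assume that $q\notin[p]_E$. In case (a), apply Theorem \ref{main}(b) to $[p]_E$ or to the complement of $[q]_E$. Case (b) follows by Lemma \ref{monadic}, and case (c) by Proposition \ref{finite}. Case (d) is contained in case (a) by Propositions \ref{gtes} and \ref{old}.
\end{proof}

\section{Unions of two deterministic context-free languages}\label{two}

We show that Corollary \ref{halts}(b) has no analogue for unions of two DCFLs. We first simulate a rational relation by a TES, keeping control of all its classes.

Over a monadic alphabet, an equation $v\approx w$ between words stands for the corresponding term equation with $x_1$ at both leaves. It replaces a factor $v$ by $w$. The ground equation $\$v\approx\$w$ replaces a prefix $v$ by $w$. Both kinds are variable preserving.

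\begin{lemma}\label{simulate}
Let $\rho\subseteq\Delta^*\times\Delta^*$ be a rational relation, and let $\equiv$ be the least equivalence relation containing $\rho$. There are a monadic variable preserving TES $E$, a partial function $\eta:\ts\to\Delta^*$ computed by a deterministic gsm, and a computable map $w\mapsto t_w$ with $\eta(t_w)=w$, such that
\begin{itemize}
\item[\rm(a)] $\eta^{-1}(C)$ is a class of $E$ for every class $C$ of $\equiv$;
\item[\rm(b)] every other class of $E$ is regular.
\end{itemize}
\end{lemma}
\begin{proof}
Take a transducer for $\rho$ with one initial state $s_0$ and one final state $s_f$. Each transition $\tau$ carries two words $\op{lab}_1(\tau),\op{lab}_2(\tau)\in\Delta^*$. The relation $\rho$ consists of the pairs of labels of the paths from $s_0$ to $s_f$.

The unary symbols of $\Sigma$ are the letters of $\Delta$, two letters $\dashv$ and $0$, the letters $\tau,\tau^1,\tau^2$ for each transition $\tau$, and the \emph{control letters} $s^m,\bar s^m$ for each state $s$ and each $m\in\{1,2\}$. We allow letters in the following places only.
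\begin{itemize}
\item After $\tau^m$, where $\tau$ enters $s$, we allow $s^m$, $\bar s^m$, and $\sigma^m$ for each transition $\sigma$ leaving $s$. At the start of a word we allow the same letters, with $s=s_0$ and either value of $m$.
\item After $s^m$ or a letter of $\Delta$, we allow $\dashv$ and the letters of $\Delta$.
\item After $\bar s^m$, or after a transition $\tau$ entering $s$, we allow each transition leaving $s$. We also allow $\dashv$ if $s=s_f$.
\end{itemize}
A word is \emph{proper} if all its letters are allowed. It is \emph{complete} if it is proper and ends with $\dashv$. The complete words have one of the forms
\[
\tau_1^m\cdots\tau_j^m\,s^m\,w\dashv
\qquad\text{and}\qquad
\tau_1^m\cdots\tau_j^m\,\bar s^m\,\tau_{j+1}\cdots\tau_n\dashv.
\]
Here $\tau_1\cdots\tau_j$ is a path from $s_0$ to $s$, $w\in\Delta^*$, and $\tau_{j+1}\cdots\tau_n$ is a path from $s$ to $s_f$. Let $\eta$ map these words to $\op{lab}_m(\tau_1\cdots\tau_j)w$ and $\op{lab}_m(\tau_1\cdots\tau_n)$, respectively, and be undefined elsewhere. The first letter determines $m$, so a deterministic gsm computes $\eta$. Put $t_w=s_0^1\,w\dashv$.

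The system $E$ has the following equations, for $m\in\{1,2\}$ and each transition $\tau$ from a state $s$ to a state $t$.
\begin{itemize}
\item[(S1)] $s^m\,\op{lab}_m(\tau)\approx\tau^m\,t^m$.
\item[(S2)] $\bar s^m\,\tau\approx\tau^m\,\bar t^{\,m}$.
\item[(S3)] $s_f^m\dashv\;\approx\;\bar s_f^m\dashv$.
\item[(S4)] $\$s_0^1\approx\$s_0^2$.
\item[(S5)] $\$\bar s_0^1\approx\$\bar s_0^2$.
\item[(S6)] $ab\approx0$ if $b$ is not allowed after $a$, and $\$a\approx\$0$ if $a$ is not allowed at the start.
\end{itemize}
In each of (S1)--(S5), the two sides contain only allowed pairs, and have the same allowed predecessors and successors. So these equations preserve properness in both directions. The equations (S6) apply only to improper words, yield improper words, and convert every improper word to $0$. Hence the improper words form one regular class.

Consider a proper word that is not complete. If it has no control letter, its class is a singleton. If its control letter is barred, only (S2) and (S5) apply within its class. They preserve length, so the class is finite. Otherwise the word has the form $\tau_1^m\cdots\tau_j^ms^mw$, and only (S1) and (S4) apply within its class. They preserve $v=\op{lab}_m(\tau_1\cdots\tau_j)w$, and they convert the word to $s_0^1v$. So the class consists of all proper words of this form with the same $v$. This set is regular.

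On complete words, (S1)--(S4) preserve $\eta$. They also convert every complete word $z$ to $t_{\eta(z)}$. Indeed, a barred control letter is moved to the end by (S2) and unbarred by (S3). An unbarred one is moved to the start by (S1), where (S4) applies. Finally, (S5) changes the value of $\eta$ from one label of a path from $s_0$ to $s_f$ to the other label, and every pair in $\rho$ arises in this way. This proves (a) and (b).
\end{proof}

\begin{theorem}\label{limit}
There is a monadic variable preserving TES with an undecidable ground word problem, each class of which is a union of two DCFLs.
\end{theorem}
\begin{proof}
By Lemma \ref{simulate} and the closure properties of DCFLs, it suffices to find a rational relation $\rho$ such that $\equiv$ is undecidable and each of its classes is a union of two DCFLs.

Take the tag system $(D,K,\mu)$ of Proposition \ref{machines}(a). Add a disjoint copy $B$ of $D$, and enlarge $K$ and $\mu$ so that each copy behaves like its original. The values of $\mu$ remain in $D^*$. It is undecidable whether the system halts on a given $x\in B^*$. Extend $\mu$ to a morphism on $K^*$.

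A \emph{record} is a tuple $(c,u,y,z,n)$ with a colour $c\in\{1,2\}$, words $u\in K^*$ and $y,z\in(B\cup D)^*$, and an integer $n\ge0$. We identify it with the word
\[
c\;u\;\#\;z^R\;\#\;y^R\;\#\;\ast^n,
\]
where $1,2,\#,\ast$ are new letters. Its \emph{input} is the word obtained from $yz$ by erasing the letters of $D$. A \emph{start} is a record $(c,\varepsilon,\varepsilon,x,n)$ with $x\in B^*$. For $x\in B^*$, the \emph{sink} with colour $c$ and input $x$ is the word $cx^R$. The relation $\rho$ consists of the following edges.
\begin{itemize}
\item[(i)] From $(c,u,y,bz,n+1)$ to $(c,ub,yb,z\mu(b),n)$, for $b\in K$.
\item[(ii)] From the start $(1,\varepsilon,\varepsilon,x,n)$ to the start $(2,\varepsilon,\varepsilon,x,n)$.
\item[(iii)] From a record $(c,u,y,z,n)$ to the sink with the same colour and input, if $z$ is halted, or if the record is neither a start nor the target of an edge (i).
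\end{itemize}
Edges (i) and (ii) make bounded changes next to the separators and the ends of the word. Edges (iii) erase letters from the words of a regular set. So $\rho$ is rational. Every edge preserves the input, and only edges (ii) change the colour. Words that are neither records nor sinks form singleton classes.

The edges (i) form a partial injection that increases $|u|$ and decreases $n$. Hence they divide the records into finite chains. Call a record \emph{genuine} if its chain begins at a start. By (iii), every other record is equivalent to the sink with its colour and input. Now fix $x\in B^*$.

{\em Case 1:} the tag system halts on $x$, after $T$ steps. The chain of a start with input $x$ and $n\ge T$ reaches a record with halted $z$. By (ii) and (iii), the two sinks with input $x$ are equivalent. Their class contains all records with input $x$, except possibly those on the finitely many chains of starts with $n<T$. The records and sinks with input $x$ form a regular set. So every class with input $x$ is finite or a cofinite subset of this set, and is therefore regular.

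{\em Case 2:} the tag system does not halt on $x$. Then no genuine record with input $x$ has an edge (iii). The class of such a record consists of two chains and is finite. The class of the sink $cx^R$ consists of this sink and all non-genuine records with colour $c$ and input $x$. In particular, the two sinks are not equivalent.

We claim that a record with input $x$ is genuine if and only if
\begin{equation}\label{genuine}
y=u\qquad\text{and}\qquad yz=x\mu(u).
\end{equation}
These equalities hold at a start and are preserved by (i). Conversely, assume (\ref{genuine}) with $u=b_1\cdots b_j$, where all $b_i\in K$. Let $z_0=x,z_1,\ldots$ be the computation on $x$. Suppose that its first $i<j$ steps remove $b_1,\ldots,b_i$. Then $b_1\cdots b_iz_i=x\mu(b_1\cdots b_i)$ is a prefix of $x\mu(u)=uz$. Since $z_i$ is not halted, it begins with a block, which must be $b_{i+1}$. By induction, the first $j$ steps remove $b_1,\ldots,b_j$, and $z_j=z$. So the record lies on the chain of the start $(c,\varepsilon,\varepsilon,x,n+j)$. This proves the claim.

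A DPDA checks the first equality in (\ref{genuine}) by pushing $u$ and comparing it with $y^R$. Another checks the second by pushing $x\mu(u)$ and comparing it with $z^Ry^R$. Hence the records with colour $c$ and input $x$ that violate a given one of the equalities form a DCFL. The class of $cx^R$ is the union of these two DCFLs and one further word, which we add to the first of them.

Thus every class is a union of two DCFLs. Moreover, $1x^R\equiv2x^R$ holds if and only if the tag system halts on $x$.
\end{proof}

Consequently, no correct procedure halts on all instances in which both $[p]_E$ and $[q]_E$ are unions of two DMA languages, even for one fixed $E$. The theorem also explains why our automata inspect only roots. An automaton whose rules see the top two levels of the memory can run two DMAs side by side, with memories of the form $\op{pair}(s,t)$. It can therefore recognize any class of the TES in Theorem \ref{limit}.

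\section{Comparison with countermodel search and completion}\label{comp}

Example \ref{dyck2} has no finite countermodel, but completion settles it at once. We now give an instance that is out of reach of both kinds of method.

\begin{theorem}\label{strict}
There are a TES $E$ and constants $p,q$ such that
\begin{itemize}
\item[\rm(a)] \PRO5 outputs `no' on $(E,p,q)$;
\item[\rm(b)] no class of algebras with a decidable first-order theory contains a countermodel for $(E,p,q)$;
\item[\rm(c)] the ground word problem of $E$ is undecidable.
\end{itemize}
\end{theorem}
\begin{proof}
Take the two-counter machine of Proposition \ref{machines}(b). The constants of $\Sigma$ are its states and $0,p,q$. The unary symbols are $\op{suc},o_1,o_2,o_3,\op{tl},g,h,e$ and $\pi_1,\ldots,\pi_4$. The ternary symbols are $\nu_1,\nu_2,\nu_3,\op{run}$, and the symbols of rank $4$ are $\op{cons}$ and $\op{list}$. We write a number $a$ as $\op{suc}^a(0)$, so that a configuration is a triple of terms. We abbreviate the triple $(o_1(x),o_2(x),o_3(x))$ to $o(x)$, and use $\nu(x,y,z)$ in the same way.

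The idea is that $x$ is a sequence of configurations with first entry $o(x)$ and tail $\op{tl}(x)$. The list $g(x)$ holds the correct successors of its entries, and $h(x)$ holds the actual ones. The system $E$ has the following equations, where $i\in\{1,2,3\}$.
\begin{itemize}
\item[(E1)] For non-halting $s$, $\alpha\in\{0,\op{suc}(x_1)\}$, and $\beta\in\{0,\op{suc}(x_2)\}$, the term $\nu_i(s,\alpha,\beta)$ equals the $i$th component of the successor of $(s,\alpha,\beta)$.
\item[(E2)] $\nu_i(\op{yes},x_1,x_2)\approx o_i(0)$ and $g(0)\approx h(0)$.
\item[(E3)] For each state $s\ne\op{no}$, with $t=\op{cons}(s,x_1,x_2,x_3)$:
\begin{gather*}
o_1(t)\approx s,\qquad o_2(t)\approx x_1,\qquad o_3(t)\approx x_2,\\
g(t)\approx\op{list}(\nu(s,x_1,x_2),g(x_3)),\qquad h(t)\approx\op{list}(o(x_3),h(x_3)).
\end{gather*}
\item[(E4)] $\pi_i(g(x_1))\approx\nu_i(o(x_1))$, \ $\pi_i(h(x_1))\approx o_i(\op{tl}(x_1))$,

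$\pi_4(g(x_1))\approx g(\op{tl}(x_1))$, \ $\pi_4(h(x_1))\approx h(\op{tl}(x_1))$.
\item[(E5)] $e(o_1(x_1))\approx p$ and $e(\op{no})\approx q$.
\item[(E6)] $\op{run}(s,x_1,x_2)\approx\op{run}(\nu(s,x_1,x_2))$ for non-halting $s$, and $\op{run}(\op{yes},x_1,x_2)\approx p$.
\end{itemize}

(a) We define a DMA $M$, omitting the superscript $M$. Let $\Gamma$ consist of the constants of $\Sigma$, the symbols $\op{suc}$ and $\op{list}$, and a symbol $T$ of rank $6$. Let $F=\{p\}$. The symbols common to $\Sigma$ and $\Gamma$ act as themselves. The operations $\nu_i$ follow (E1). The operations $\pi_1,\ldots,\pi_4$ select the four arguments of a term with root $\op{list}$. The operations $o_1,o_2,o_3,\op{tl},g,h$ select, in this order, the six arguments of a term with root $T$. Put $e(\op{no})=q$, and $e(v)=p$ for $v\ne\op{no}$. Let $\op{run}$ always give $p$. For $\bar v=(v_1,v_2,v_3)$ with $v_1\neq\op{no}$, put
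\begin{equation}\label{trace}
\op{cons}(\bar v,w)=T\bigl(\bar v,\,w,\,\op{list}(\nu(\bar v),g(w)),\,\op{list}(o(w),h(w))\bigr).
\end{equation}
In all remaining cases the result is $0$. Each operation, including (\ref{trace}), inspects only the roots of its arguments. So $M$ is a DMA.

The equations (E1)--(E3), (E6), and $e(\op{no})\approx q$ hold in $\tg$ by definition. Consider (E4) and the first equation of (E5) at a value $v\in V$. If $\op{root}(v)\ne T$, both sides of each equation in (E4) are $0$, and $e(o_1(v))=e(0)=p$. New subterms with root $T$ are created only by (\ref{trace}). By induction, every subterm with root $T$ of a reachable memory has the form (\ref{trace}) with $v_1\neq\op{no}$. For $v$ of this form the equations are immediate.

Thus the subalgebra $V$ satisfies $E$. Hence $L(M)$ is $E$-closed. It contains $p$ but not $q$, so Theorem \ref{main} applies.

(b) Let $\theta_n$ be the sentence
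\[
\exists x\;\bigl(o(x)=c_n\wedge g(x)=h(x)\bigr).
\]
Let $n\in I_{\op{yes}}$, and let $c^0,\ldots,c^j$ be the run from $c^0=c_n$. Put $t_{j+1}=0$ and $t_i=\op{cons}(c^i,t_{i+1})$ for $0\le i\le j$. In any model of $E$, the equations (E1)--(E3) give $o(t_i)=c^i$ and $\nu(c^i)=o(t_{i+1})$ for $i\le j$. Downward induction, using (E2) and (E3), gives $g(t_i)=h(t_i)$. So $t_0$ witnesses $\theta_n$.

Now let $n\in I_{\op{no}}$, and let $x$ witness $\theta_n$ in some model of $E$. Apply $\pi_1,\ldots,\pi_4$ to $g(x)=h(x)$. By (E4),
\[
o(\op{tl}(x))=\nu(o(x))\qquad\text{and}\qquad g(\op{tl}(x))=h(\op{tl}(x)).
\]
Repeating this and using (E1), we find that $o(\op{tl}^i(x))$ is the $i$th configuration of the run from $c_n$. So $o_1(\op{tl}^j(x))=\op{no}$ for some $j$, and (E5) gives $p=q$.

Hence in every countermodel $\theta_n$ is true for $n\in I_{\op{yes}}$ and false for $n\in I_{\op{no}}$. Let $\Phi$ be the sentence expressing $E$ and $p\neq q$. Suppose that a class with a decidable theory contains a countermodel. Then the set of those $n$ for which $\Phi\wedge\theta_n$ has a model in this class is decidable, contains $I_{\op{yes}}$, and is disjoint from $I_{\op{no}}$. This is impossible.

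(c) If $n\in I_{\op{yes}}$, then $\op{run}(c_n)\conv E p$ by (E1) and (E6). For the converse, change the operation $\op{run}$ on $V$. Let its value be $p$ on the triples from which iterating $\nu$ leads to a triple with first entry $\op{yes}$, and $q$ on all others. The resulting algebra still satisfies $E$, and in it $\op{run}(c_n)=q\neq p$ for $n\notin I_{\op{yes}}$. So $\op{run}(c_n)\conv E p$ holds exactly for $n$ in the undecidable set $I_{\op{yes}}$.
\end{proof}

Finite, automatic, and tree-automatic algebras have decidable first-order theories \cite{bg}. So does, for each $k$, the class of countable structures of treewidth, cliquewidth, or partitionwidth at most $k$ \cite[Remark 10]{flor}; here operations are represented by their graphs. By (b), the instance has no countermodel of any of these kinds. In particular, \PRO4 does not halt on it, by Propositions \ref{gtes}, \ref{old}, and \ref{finite}.

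The basic and the unfailing Knuth--Bendix procedures \cite{bn,bdp} refute an instance by terminating with a finite system that computes unique normal forms for the classes of $E$. By (c), this cannot happen here for any computable reduction order. This argument does not cover the goal-directed completion discussed in \cite{vag}.

\section{Conclusion}\label{concl}

The procedures \PRO3 and \PRO4 refute an instance only when one of the two classes is regular. Procedure \PRO5 refutes it whenever the two terms are separated by an $E$-closed DMA language, with no restriction on the equations. For monadic TESs, the ground word problem is decidable if every class is a DCFL, and can be undecidable if every class is a union of two DCFLs.

Our procedure enumerates automata without using the equations it has derived. Also, its automata cannot compare memories. This leaves two questions.

\begin{question}
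Suppose that $[p]_E$ is a DMA language. Can a separating automaton be built from the ground rewrite systems constructed by \PRO4, in a way that avoids the enumeration?
\end{question}

\begin{question}
Does Theorem \ref{closure} hold for the deterministic tree automata with one memory of \cite{cc}, whose rules are more restricted than ours but may test memories for equality?
\end{question}

\begin{thebibliography}{99}
\bibitem{sho} K. Shoji, Finitely generated semigroups with such a presentation that all the congruence classes are context-free languages, RIMS K\^oky\^uroku 1655.
\end{thebibliography}

\end{document}
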